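# Error Bounds, Strict Complementarity, and Superlinear Convergence Along Generic Weighted Central Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the local analysis of primal-dual interior-point methods by error bounds needs monotonicity, and whether it needs the error bound. We answer both questions for almost every choice of the weights that define the central path. If the mapping is twice continuously differentiable and the path ends at a strictly complementary solution where a local error bound holds, then steps along the unmodified Newton direction, started near that end of the path, converge with Q-order 2. The mapping need not be monotone and the solution need not be isolated. If the mapping is analytic, the two conditions are also necessary: at any other endpoint, straight steps in a sufficiently narrow neighborhood of the path converge at best linearly. If the mapping is affine, with an arbitrary matrix, then every branch on which the path parameter $\mu$ tends to zero converges and is analytic in $\sqrt\mu$. Each of these statements can fail for unit weights.

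**Keywords:** Complementarity problem, error bound, interior-point method, weighted central path, nonisolated solution, superlinear convergence.

## 1 Introduction

Given a twice continuously differentiable mapping $F:\Re^n\to\Re^n$, the complementarity problem asks for a pair $z=(x,y)$ with

$$z\ge0,\qquad H(z):=\begin{bmatrix}Xy\\ F(x)-y\end{bmatrix}=0, \tag{1}$$

where $X=\mathrm{diag}(x)$. Let $S$ be the solution set and $X^*$ its projection on the $x$-space. Affine $F$ gives the linear complementarity problem (LCP). The Karush-Kuhn-Tucker conditions of an inequality-constrained program in nonnegative variables also have this form, with $F$ monotone when the program is convex.

A *weight* is a vector $b=(w,r)\in\Re^n_{++}\times\Re^n$. Interior-point methods follow the path

$$\mathcal P(b)=\{(z,\mu)\in\Re^{2n+1}_{++}:H(z)=\mu b\} \tag{2}$$

toward $\mu=0$. The usual central path corresponds to $b=(e,0)$. We call $z^*$ an *endpoint* of the path if $(z^*,0)$ is in the closure of $\mathcal P(b)$. Every endpoint belongs to $S$. Fast local convergence is sought from the Newton direction

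$$\Delta(z)=-H'(z)^{-1}H(z), \tag{3}$$

which does not depend on $b$.

When $H'(z^*)$ is nonsingular, the analysis is classical [9]. For nonisolated solutions, quadratic convergence is known for monotone LCP with a strictly complementary solution [24], and Monteiro and Wright [14] showed that such a solution is needed. Ralph and Wright [17] treated monotone variational inequalities with nonunique multipliers. Tseng [20, Prop. 1] proved that $\|\Delta(z)\|=O(\mu)$, and hence that $\mu$ can be decreased quadratically, under three main hypotheses: monotonicity of $F$, strict complementarity, and an error bound

$$\mathrm{dist}(x,X^*)\le\kappa\|\min\{x,F(x)\}\|. \tag{4}$$

Later results for degenerate nonconvex programs assume second-order sufficiency, which isolates the primal solution [21, 22]. Methods that work under an error bound without monotonicity regularize or replace the Newton equation [2, 8, 10, 23]. As for the paths themselves, Stoer and Wechs [18] proved analyticity in $\mu$ or $\sqrt\mu$ for LCP with a sufficient matrix. Ramification of weighted paths in semidefinite optimization is studied in [13].

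Which of Tseng's three hypotheses account for the fast convergence of the unmodified direction (3)? Define

$$S_0=\{(x^*,y^*)\in S:\ x^*+y^*>0,\text{ and (4) holds for some }\kappa\text{ and all }x\text{ near }x^*\}.$$

For each fixed $r$, including $r=0$, and for almost every $w$, we prove the following.

1. Near the path and near an endpoint in $S_0$, we have $\|\Delta(z)\|=O(\mu)$, and an iteration with one Newton system per step converges with Q-order 2 (Props. 1 and 2). No monotonicity, constraint qualification or second-order sufficiency is assumed.
2. If $F$ is analytic, then near an endpoint outside $S_0$, a straight step in a sufficiently narrow neighborhood of the path reduces $\mu$ by at most a fixed factor (Prop. 3). To our knowledge, this necessity of the error bound is new even for convex programs.
3. If $F$ is affine, every branch on which $\mu\to0$ converges and is analytic in $\sqrt\mu$, whatever the matrix (Prop. 4).

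The first two results give a characterization for analytic $F$ (Cor. 1). All three are local, and we do not assert that a given path has an endpoint. Examples show that the exceptional set of weights cannot be removed.

Generic parameters are a familiar way to make a homotopy path smooth for $\mu>0$ [6, 12]. Here we apply Sard's theorem at $\mu=0$, where the Jacobian may be singular for every choice of the weights.

Sec. 2 states the method. Secs. 3, 4 and 5 prove the three results in turn, and Sec. 6 lists some remaining questions.

Throughout, norms are Euclidean, $e$ is the vector of ones, and "analytic" means real analytic. "Null" and "almost every" refer to Lebesgue measure. Subscripts $s$ and $v$ on mappings denote partial Jacobians. We write $\alpha\asymp\alpha'$ if $\alpha=O(\alpha')$ and $\alpha'=O(\alpha)$.

## 2 A Newton-Type Path-Following Method

We use the neighborhoods

$$\mathcal N(b,\beta)=\{(z,\mu)\in\Re^{2n+1}_{++}:\|H(z)-\mu b\|\le\beta\mu\},$$

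$$\mathcal N_\beta(b,z^*)=\{(z,\mu)\in\mathcal N(b,\beta):\|z-z^*\|\le\beta,\ \mu\le\beta\}.$$

The following iteration is meant as the final phase of a method that has followed $\mathcal P(b)$ to a small value of $\mu$.

**Algorithm 1** *Choose $z^0>0$ and $\mu^0\in(0,1/4]$. For $t=0,1,\dots$, let*

$$\theta^t=1-\mu^t|\ln\mu^t|,\qquad z^{t+1}=z^t+\theta^t\Delta(z^t),\qquad \mu^{t+1}=(1-\theta^t)\mu^t.$$

**Note 1.** The parameters satisfy

$$\mu^{t+1}=(\mu^t)^2|\ln\mu^t|\le(\mu^t)^{3/2}\le\mu^t/2. \tag{5}$$

The issue is whether the iterates keep up with them. There is no corrector step. The weight $H(z^t)/\mu^t$ is instead allowed to drift by a summable amount, in the spirit of the affine scaling method of [15].

**Note 2.** The *polygon* of a sequence $\{(z^t,\mu^t)\}$ is the union of the line segments in $(z,\mu)$-space that join consecutive terms. Our lower bound applies to any sequence whose polygon stays in the neighborhood, however its directions are computed. Lower bounds based on counting such segments appear in [1].

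## 3 Superlinear convergence analysis without monotonicity

We first put $H$ in a normal form. The link between error bounds and the manifold structure of a zero set is known [3, 11]. We include a proof of the version we need.

**Lemma 1** *Let $z^*\in S$ be strictly complementary, $m=\mathrm{rank}\,H'(z^*)$ and $k=2n-m$. There are an invertible matrix $L$, open balls $U\subset\Re^m$ and $V\subset\Re^k$ centered at $0$, and a $C^2$ diffeomorphism $\psi$ of $U\times V$ onto a neighborhood of $z^*=\psi(0,0)$ such that*

$$LH(\psi(s,v))=(s,f(s,v)),\qquad f(0,0)=0,\quad f'(0,0)=0. \tag{6}$$

*The maps $\psi$ and $f$ are analytic if $F$ is. Moreover, $z^*\in S_0$ if and only if $f(0,v)=0$ for all $v$ near $0$.*

**Proof.** Choose $L$ with row blocks $L_1,L_2$ such that $L_1H'(z^*)$ has full row rank $m$ and $L_2H'(z^*)=0$. Complete $s=L_1H(z)$ to a local coordinate system by $k$ linear functions $v$ of $z-z^*$. The inverse function theorem gives (6).

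Near $z^*$, each $\max\{x_i,y_i\}$ lies between two positive constants. Hence the zeros of $H$ near $z^*$ belong to $S$, and

$$\|H(z)\|\asymp\|\min\{x,F(x)\}\|+\|F(x)-y\|.$$

Since $F$ is locally Lipschitz, we also have $\mathrm{dist}(z,S)\asymp\mathrm{dist}(x,X^*)+\|F(x)-y\|$. So $z^*\in S_0$ if and only if $\mathrm{dist}(z,S)=O(\|H(z)\|)$ near $z^*$. With $Z=\{v:f(0,v)=0\}$, this says that, for some $\kappa'$,

$$\mathrm{dist}((s,v),\{0\}\times Z)\le\kappa'(\|s\|+\|f(s,v)\|)\quad\text{near }(0,0).$$

The inequality holds if $Z$ is a neighborhood of $0$. Conversely, assume it holds, take $v$ small, and let $\bar v$ be a point of $Z$ nearest to $v$. Since $f'(0,0)=0$,

$$\|v-\bar v\|\le\kappa'\|f(0,v)-f(0,\bar v)\|\le\tfrac12\|v-\bar v\|.$$

Thus $v\in Z$. ∎

Call a weight $b$ *regular* if, for every $z\in S_0$,

$$H'(z)\zeta=b,\quad H'(z)h=0,\quad H''(z)[\zeta,h]\in\mathrm{range}\,H'(z)\quad\Longrightarrow\quad h=0. \tag{7}$$

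This is 2-regularity in the direction $\zeta$ (see [11]), for a direction outside the kernel. Part (b) of the next lemma is used in Sec. 4.

**Lemma 2** *Fix $r\in\Re^n$. For almost every $w>0$, the weight $b=(w,r)$ has the following properties.*

*(a) It is regular.*

*(b) If $F$ is analytic, then $b\notin\mathrm{range}\,H'(z)$ for every $z\in S\setminus S_0$.*

**Proof.** In a chart from Lemma 1, define the $C^1$ map

$$\Theta(c,v)=H'(\psi(0,v))\,\psi_s(0,v)c=L^{-1}(c,f_s(0,v)c),\qquad (c,v)\in\Re^m\times V. \tag{8}$$

The linear map $\Theta(\cdot,v)$ is injective. Its range equals that of $H'(\psi(0,v))$ whenever the latter has rank $m$.

Let $\Theta_1,\Theta_2$ be the first and last $n$ components of $\Theta$. The last $n$ rows of $H'$ are $[F'(x),-I]$, so $\Theta_2(\cdot,0)$ is onto. Shrink $V$ so that $\Theta_2(\cdot,v)$ is onto for all $v\in V$. Then

$$E=\{(c,v):\Theta_2(c,v)=r\}$$

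is an $n$-dimensional $C^1$ manifold, and its projection to $V$ is a submersion.

(a) Center the chart at a point of $S_0$, and shrink $V$ so that $f(0,\cdot)\equiv0$. At $z=\psi(0,v)$, the matrix $H'(z)$ then has rank $m$, and its kernel is the range of $\psi_v(0,v)$. Differentiating $H(\psi(0,v))=0$ twice shows that $H''(z)[h',h]\in\mathrm{range}\,H'(z)$ for all $h,h'$ in the kernel. It therefore suffices to test (7) for one solution $\zeta$ of $H'(z)\zeta=b$. When a solution exists, we have $b=\Theta(c,v)$ for a unique $c$, and we take $\zeta=\psi_s(0,v)c$.

With $h=\psi_v(0,v)\delta v$, differentiation of (8) gives

$$\Theta'(c,v)(\delta c,\delta v)=H''(z)[\zeta,h]+H'(z)\big(\psi_s\,\delta c+\psi_{sv}[c,\delta v]\big).$$

Since $H'(z)\psi_s$ is a bijection onto $\mathrm{range}\,H'(z)$, we conclude that

$$\text{(7) holds at }z\text{ for }b=\Theta(c,v)\quad\Longleftrightarrow\quad\Theta'(c,v)\text{ is nonsingular}. \tag{9}$$

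So (7) can fail in this chart only if $w$ is a critical value of $\Theta_1|_E$. This is a $C^1$ map between manifolds of equal dimension, and its critical values form a null set by Sard's theorem. Countably many charts cover $S_0$.

(b) If $x_i=y_i=0$ for some $i$, then row $i$ of $H'(z)$ vanishes while $w_i>0$, so $b$ is not in the range.

Now fix $m$, and consider the strictly complementary points of $S\setminus S_0$ at which $H'$ has rank $m$. In a chart centered at one of them, $f(0,\cdot)$ is analytic and not identically zero, so its zero set $Z$ is null in $V$. Every such point in the chart has the form $\psi(0,v)$ with $v\in Z$. If $b$ is in the range of $H'$ there, then

$$w\in\Theta_1(\{(c,v)\in E:v\in Z\}).$$

This is the $C^1$ image of a null subset of $E$, so it is null. Countably many charts suffice for each $m$. ∎

The next lemma bounds the Newton direction. It takes the place of the monotonicity estimate in [20, Lemma 1].

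**Lemma 3** *Let $b$ be regular and $z^*\in S_0$. There are $\beta,C>0$ such that*

$$H'(z)\text{ is nonsingular and }\|\Delta(z)\|\le C\mu\quad\text{for all }(z,\mu)\in\mathcal N_\beta(b,z^*). \tag{10}$$

*The point $z^*$ is an endpoint of $\mathcal P(b)$ if and only if $b\in\mathrm{range}\,H'(z^*)$. In that case $\mathcal P(b)$ is, near $(z^*,0)$, the graph of a function $z(\mu)$ that is $C^1$ up to $\mu=0$.*

**Proof.** By Lemma 1, $f(s,v)=A(s,v)s$, where $A(s,v)=\int_0^1f_s(\tau s,v)\,d\tau$ is $C^1$ and $A(0,0)=0$. Write $Lb=(c,d)$. Then $b\in\mathrm{range}\,H'(z^*)$ if and only if $d=0$.

For $(z,\mu)\in\mathcal N_\beta(b,z^*)$ with $\beta$ small, write $z=\psi(s,v)$ and $c'=s/\mu$. Then

$$\|(c',A(s,v)c')-(c,d)\|\le\|L\|\beta.$$

If $d\ne0$, this is impossible for small $\beta$. The neighborhood is then empty, and $z^*$ is not an endpoint.

Suppose $d=0$, so that $b=\Theta(c,0)$. By (8) and (9), the Jacobian $B$ of $v\mapsto A(0,v)c$ at $0$ is nonsingular. Let $a_s,a_v$ be the partial Jacobians of $A(s,v)c'$ with $c'$ held fixed. For small $\beta$, $a_s$ is bounded and $a_v$ is close to $B$. Under the substitution $\Delta=\psi'(s,v)(\delta s,\delta v)$, the Newton equation becomes

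$$\begin{bmatrix}I&0\\ A+\mu a_s&\mu a_v\end{bmatrix}\begin{bmatrix}\delta s\\ \delta v\end{bmatrix}=-\begin{bmatrix}s\\ As\end{bmatrix}.$$

The matrix is nonsingular, and the solution is

$$\delta s=-\mu c',\qquad \delta v=\mu\,a_v^{-1}a_sc'.$$

This proves (10).

Finally, for $\mu>0$ the equation $H(z)=\mu b$ reads $s=\mu c$, $A(\mu c,v)c=0$. Since $B$ is nonsingular, it has a locally unique $C^1$ solution $v(\mu)$ with $v(0)=0$. The point $z(\mu)=\psi(\mu c,v(\mu))$ is positive for small $\mu>0$, because $x_iy_i=\mu w_i>0$ and $x_i^*+y_i^*>0$. ∎

To pass from directions to steps, we use Taylor's formula. If $\lambda$ bounds $\|H''\|$ on the segment from $z$ to $z+\Delta(z)$, then

$$\|H(z+\theta\Delta(z))-(1-\theta)H(z)\|\le\tfrac\lambda2\|\Delta(z)\|^2,\qquad 0\le\theta\le1. \tag{11}$$

**Proposition 1** *Let $(z^t,\mu^t)>0$ with $\mu^t\to0$, and put $b^t=H(z^t)/\mu^t$. Assume that $\{z^t\}$ is bounded with all cluster points in $S_0$, and that $\{b^t\}$ is bounded with all cluster points regular weights. Then, for each $\eta>0$, there are $C_1,C_2$ such that, for all large $t$, $\|\Delta(z^t)\|\le C_1\mu^t$ and*

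$$(z^t+\theta\Delta(z^t),(1-\theta)\mu^t)\in\mathcal N(b^t,\eta)\quad\text{for }0\le\theta\le1-C_2\mu^t.$$

**Proof.** If there were no such $C_1$, then along some subsequence $H'(z^t)$ would be singular or $\|\Delta(z^t)\|/\mu^t$ would tend to infinity. A further subsequence on which $(z^t,b^t)$ converges would contradict Lemma 3.

We may assume that $\eta$ is smaller than each of the first $n$ components of $b^t$ for large $t$. Let $\lambda>0$ bound $\|H''\|$ on a ball containing the steps, and let $C_2=\lambda C_1^2/(2\eta)$. Then (11) gives the inequality defining $\mathcal N(b^t,\eta)$. In particular, the products $x_iy_i$ stay positive along the step, so $z$ stays positive. ∎

Thus a predictor step reduces $\mu^t$ to $C_2(\mu^t)^2$. By Lemma 2, the hypothesis on $\{b^t\}$ holds for almost every $w$ if the correctors make $b^t\to(w,r)$. The next result needs no corrector.

**Proposition 2** *Let $b$ be regular, and let $z^*\in S_0$ be an endpoint of $\mathcal P(b)$. For every $\beta>0$ there is $\beta_0>0$ such that Algorithm 1, started in $\mathcal N_{\beta_0}(b,z^*)$, is well defined and its polygon lies in $\mathcal N_\beta(b,z^*)$. The iterates converge to some $z^\infty\in S$, and $\epsilon_t=\|z^t-z^\infty\|$ satisfies*

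$$\epsilon_t\asymp\mu^t,\qquad \epsilon_{t+1}=O(\epsilon_t^2|\ln\epsilon_t|).$$

**Proof.** We may assume that (10) holds and that $\beta<\min_iw_i$. Let $\lambda$ bound $\|H''\|$ within distance $(1+C)\beta$ of $z^*$. Choose $\beta_0\le1/4$ so that

$$(1+2C)\beta_0\le\beta,\qquad \beta_0+\frac{3\lambda C^2}{2|\ln\beta_0|}\le\beta.$$

Suppose the polygon up to $(z^t,\mu^t)$ lies in $\mathcal N_\beta(b,z^*)$. For $j\le t$ and $0\le\theta\le\theta^j$, (10) and (11) give

$$\left\|\frac{H(z^j+\theta\Delta(z^j))}{(1-\theta)\mu^j}-\frac{H(z^j)}{\mu^j}\right\|\le\frac{\lambda C^2(\mu^j)^2}{2\mu^{j+1}}=\frac{\lambda C^2}{2|\ln\mu^j|}.$$

By (5), $\sum_j\mu^j\le2\beta_0$ and $\sum_j1/|\ln\mu^j|\le3/|\ln\beta_0|$. Hence every point $(z,\mu)$ of the next segment satisfies $\|z-z^*\|\le\beta$ and $\|H(z)/\mu-b\|\le\beta$. The products $x_iy_i$ are positive on that segment, so $z>0$ on it. This completes the induction.

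Summing the steps shows that $z^t$ converges and that $\epsilon_t\le2C\mu^t$. The limit is a nonnegative zero of $H$. Conversely,

$$(\|b\|-\beta)\mu^t\le\|H(z^t)-H(z^\infty)\|=O(\epsilon_t).$$

The rate now follows from (5). ∎

Monotonicity has the effect of removing the exceptional weights. Suppose $F$ is monotone on $\Re^n$, and let $z,\zeta$ and $h=(h_x,h_y)$ satisfy the left side of (7). For each $i$, strict complementarity makes one of $(h_x)_i,(h_y)_i$ zero. Since $h_y=F'(x)h_x$, we get $h_x^TF'(x)h_x=0$. As $F'$ is positive semidefinite everywhere, it follows that $F'(x)^Th_x=-h_y$ and $h_x^TF''(x)[\,\cdot\,,h_x]=0$. Put $\ell_i=(h_x+h_y)_i/(x_i+y_i)$. Direct substitution gives

$$(\ell,h_x)^TH'(z)=0,\qquad (\ell,h_x)^TH''(z)[\zeta,h]=\sum_iw_i\ell_i^2.$$

Hence $\ell=0$ and $h=0$. Every weight is therefore regular, and Prop. 1 recovers the estimate of [20, Prop. 1] for such $F$.

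Without monotonicity, the unit weight can be exceptional.

**Example 1.** Let $F(x)=(2x_2+x_2^2,\ 1+x_1^2)$. Then $X^*=\Re_+\times\{0\}$, and (4) holds with $\kappa=1$ whenever $\|\min\{x,F(x)\}\|<1$. The path for $b=(e,0)$ is

$$x_1=1+\tau,\qquad x_2=\frac{\tau^2}{1+\tau},\qquad \mu=x_2(1+x_1^2)=2\tau^2+O(\tau^3).$$

It ends at $x^*=(1,0)$, $y^*=(0,2)$, a point of $S_0$. Along it, $\det(XF'(x)+\mathrm{diag}(y))=-4\tau^3+O(\tau^4)$, so $\Delta=-\mu\,dz/d\mu$ exists for small $\tau\neq0$. The $x_1$-component of $\Delta$ is $-\tau/2+O(\tau^2)$. The second and fourth components of $H(z+\theta\Delta)$ are therefore $(1-\theta)\mu+o(\mu)$ and $\theta^2\mu/8+o(\mu)$. Consequently

$$\min_{0\le\theta\le1}\|H(z+\theta\Delta)\|\ge\mu/10-o(\mu),$$

and the predictor is not superlinear even from exactly centered points. For almost every $w$ with $w_1<w_2$, in contrast, Prop. 2 applies at the two endpoints given by $2x_1/(1+x_1^2)=w_1/w_2$.

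## 4 Necessity of the error bound for analytic mappings

In this section $F$ is analytic. We show that near an endpoint outside $S_0$, some analytic function of $x$ behaves like a fractional power of $\mu$, and that this rules out long straight steps.

We use standard facts about bounded subanalytic sets [4, 7]. The class is closed under finite unions, differences, projections and closures, and under taking connected components. A nonempty set $D$ in the class satisfies $\dim(\mathrm{cl}\,D\setminus D)<\dim D$. Each point of $\mathrm{cl}\,D$ is the initial point of an analytic arc that lies in $D$ for positive parameter values (curve selection).

We also use Pawłucki's Puiseux theorem with parameters [16]:

> *Let $W\subset\Re^n$ be an open ball, and let $g$ be a bounded analytic function on $W\times(0,\varepsilon)$ with subanalytic graph. There are an integer $p\ge1$ and a relatively closed subanalytic set $W'\subset W$ of dimension less than $n$ such that $(w,\rho)\mapsto g(w,\rho^p)$ extends analytically to a neighborhood of each point of $(W\setminus W')\times\{0\}$.*

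**Lemma 4** *Fix $r$ and $R>0$. For almost every $w$ there are a neighborhood $W$ of $w$, a number $\varepsilon>0$, an integer $p\ge1$, and a finite, possibly empty, family of analytic maps $\Phi:W\times(-\varepsilon,\varepsilon)\to\Re^n$ with the following properties. For $w'\in W$, $0<\rho<\varepsilon$ and $\mu=\rho^p$, the points $\Phi(w',\rho)$ are distinct and are exactly the solutions of*

$$X(F(x)-\mu r)=\mu w',\qquad\|x\|\le R. \tag{12}$$

*Moreover, each $\Phi$ satisfies one of the following.*

*(i) The distance from $\Phi(w,\rho)$ to $\{x:XF(x)=0\}$ is $O(\rho^p)$ as $\rho\downarrow0$.*

*(ii) There are an analytic map $\varphi$, defined near $\Phi(w,0)$, and an integer $0<j<p$ such that $\|\varphi(\Phi(w',\rho))\|\asymp\rho^j$ for $(w',\rho)$ near $(w,0)$ with $\rho>0$.*

**Proof.** The proof has three stages. At each stage we discard a null set and cover the rest by countably many smaller balls. We may start with $w$ in a fixed ball and $0<\mu<1$.

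First, the equation in (12) says that $(w',\mu)$ is the value at $(x,\mu)$ of the map

$$\Psi(x,\mu)=(X(F(x)/\mu-r),\ \mu).$$

Let $D$ consist of the values $(w',\mu)$ in our bounded region that $\Psi$ takes on $\|x\|=R$ or at critical points with $\|x\|\le R$. The set $D$ is subanalytic, and it is null by Sard's theorem. Thus $\dim D\le n$ and $\dim(\mathrm{cl}\,D\setminus D)\le n-1$. So almost every $w$ lies in a ball $W$ for which some $W\times(0,\varepsilon)$ misses $D$.

Over $W\times(0,\varepsilon)$, the restriction of $\Psi$ to $\|x\|\le R$ is a proper local diffeomorphism. It is therefore a finite covering, which is trivial because the base is convex. Its sheets are the graphs of bounded analytic maps, and these graphs are subanalytic.

Second, apply Pawłucki's theorem to all components of these maps, and take a common multiple $p$ of the exponents. This gives the maps $\Phi$. By continuity, each $\Phi(w',0)$ is a zero of $XF(x)$.

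Third, fix one $\Phi$. Outside a closed null set, $\Phi(\cdot,0)$ has constant rank. By the rank theorem, after shrinking $W$ and $\varepsilon$, there is an analytic submersion $\varphi$, defined on a neighborhood of the image of $\Phi$, that vanishes on $\Phi(W,0)$ and whose zeros are all zeros of $XF(x)$.

If $\varphi\circ\Phi\equiv0$, which includes the case of rank $n$, then (i) holds. Otherwise

$$\varphi(\Phi(w',\rho))=\rho^j\chi(w',\rho),$$

where $j\ge1$, $\chi$ is analytic, and $\chi(\cdot,0)\not\equiv0$. Then $\chi(w,0)\ne0$ for almost every $w\in W$. If $j<p$, we obtain (ii). If $j\ge p$, we obtain (i), because the distance to the zero set of a submersion $\varphi$ is locally $O(\|\varphi\|)$. ∎

**Lemma 5** *Let $\varphi$ be analytic near $x^*$, let $a\in(0,1)$ be rational, and let $K\ge1$. There is $\gamma>0$ with the following property. If $x(\theta)$ and $\mu(\theta)$ are affine in $\theta$ and, for all $\theta\in[0,1]$, satisfy $\|x(\theta)-x^*\|\le\gamma$, $0<\mu(\theta)\le\gamma$ and*

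$$\mu(\theta)^a/K\le\|\varphi(x(\theta))\|\le K\mu(\theta)^a, \tag{13}$$

*then $\mu(0)\ge\gamma\mu(1)$.*

**Proof.** Write $x(\theta)=\bar x+\theta d$ and $\mu(\theta)=\nu(\sigma+(1-\sigma)\theta)$. Consider the points $(\bar x,d,\nu,\sigma)$ in a small ball about $(x^*,0,0,0)$ for which $\nu,\sigma>0$ and (13) holds on $[0,1]$. They form a subanalytic set. If the lemma is false, then $(x^*,0,0,0)$ lies in its closure. Curve selection gives an analytic arc $(\bar x,d,\nu,\sigma)(\tau)$ that starts at this point and lies in the set for $\tau>0$.

The map $(\tau,\theta)\mapsto\varphi(\bar x(\tau)+\theta d(\tau))$ is analytic near $\{0\}\times[0,1]$ and is not identically zero. Write it as $\tau^NP(\tau,\theta)$, with $P$ analytic and $P(0,\cdot)\not\equiv0$. By (13),

$$\frac{\tau^N}{\nu(\tau)^a}\,\|P(\tau,\theta)\|\asymp\big(\sigma(\tau)+(1-\sigma(\tau))\theta\big)^a$$

uniformly in $\theta$. Taking one $\theta>0$ with $P(0,\theta)\ne0$ shows that $\tau^N/\nu(\tau)^a\asymp1$. Letting $\tau\downarrow0$ then gives $\|P(0,\theta)\|\asymp\theta^a$ on $(0,1]$. It follows that $P(0,0)=0$, and hence that $\|P(0,\theta)\|=O(\theta)$. This contradicts $a<1$. ∎

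These two lemmas and Lemma 2(b) yield the converse of Prop. 2.

**Proposition 3** *Assume $F$ is analytic, and fix $r$. For almost every $w>0$, the following holds with $b=(w,r)$. For each $z^*\in S\setminus S_0$ there are $\beta,\gamma>0$ such that:*

*(a) $\|z-z^*\|\ge\gamma\sqrt\mu$ for all $(z,\mu)\in\mathcal N_\beta(b,z^*)$;*

*(b) if the segment joining $(z,\mu)$ and $(z',\mu')$ lies in $\mathcal N_\beta(b,z^*)$, then $\mu'\ge\gamma\mu$.*

*In particular, if a sequence converges to $(z^*,0)$ and its polygon lies in $\mathcal N(b,\beta)$, then neither $\mu^t$ nor $z^t$ converges R-superlinearly.*

**Proof.** Let $w$ satisfy Lemma 2(b), and Lemma 4 for every positive integer $R$.

(a) Since $b\notin\mathrm{range}\,H'(z^*)$, there is a unit vector $\ell$ with $\ell^TH'(z^*)=0$ and $\ell^Tb>0$. For $\beta<\ell^Tb$,

$$(\ell^Tb-\beta)\mu\le\ell^TH(z)=O(\|z-z^*\|^2).$$

(b) Take an integer $R>\|x^*\|+1$. We claim that every $\Phi$ with $\Phi(w,0)=x^*$ satisfies (ii). Suppose instead that (i) holds. Put $\mu=\rho^p$, $x=\Phi(w,\rho)$ and $z=(x,F(x)-\mu r)$. Then $H(z)=\mu b$, and $H$ has a zero $\bar z$ with $\|z-\bar z\|=O(\mu)$. Both points tend to $z^*$, so

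$$b=H'(z^*)\frac{z-\bar z}{\mu}+o(1).$$

This puts $b$ in the range of $H'(z^*)$, a contradiction.

Now let $(z,\mu)\in\mathcal N_\beta(b,z^*)$ with $\beta\le1$. Then $x$ solves (12) with

$$w'=Xy/\mu+X\big((F(x)-y)/\mu-r\big),\qquad\|w'-w\|\le(1+R)\beta.$$

For small $\beta$, it follows that $x=\Phi(w',\mu^{1/p})$ for exactly one $\Phi$, and that this $\Phi$ satisfies $\Phi(w,0)=x^*$. By continuity, $\Phi$ does not change along a segment in the neighborhood. So (13) holds on the segment with $a=j/p$, where $\varphi,j,K$ depend only on $\Phi$. Apply Lemma 5 to each of the finitely many $\Phi$, and decrease $\beta$ and $\gamma$ accordingly.

For the last assertion, (b) bounds $\mu^t$ below by a geometric sequence, and (a) then does the same for $\|z^t-z^*\|$. ∎

**Corollary 1** *Assume $F$ is analytic, and fix $r$. For almost every $w>0$ and every endpoint $z^*$ of $\mathcal P(b)$, where $b=(w,r)$, the following are equivalent.*

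*(a) The solution $z^*$ is strictly complementary, and (4) holds near $x^*$.*

*(b) Near $(z^*,0)$, the path is the graph of a function of $\mu$ that is $C^1$ up to $\mu=0$.*

*(c) The Newton direction satisfies (10) for some $\beta$ and $C$.*

*(d) For every $\beta>0$, the set $\mathcal N_\beta(b,z^*)$ contains the polygon of a sequence with $\mu^{t+1}/\mu^t\to0$.*

**Proof.** By Lemmas 2 and 3, (a) implies (b) and (c). The proof of Prop. 2 uses only (10), so (c) implies (d). By Prop. 3, each of (b) and (d) implies (a). ∎

The next two examples show that genericity of the weight, narrowness of the neighborhood and analyticity are all needed in Prop. 3.

**Example 2.** Let $F$ be the gradient of the convex function $(x_1+x_2-2)^2/2+(x_1-x_2)^4/4$. The only solution is $x^*=e$, $y^*=0$, and (4) fails along $x_1+x_2=2$. Yet the path for $b=(e,0)$ is analytic at $\mu=0$:

$$x_1=x_2=\big(1+\sqrt{1+2\mu}\,\big)/2.$$

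Hence $H(z^*+\theta(z(\mu)-z^*))=\theta\mu b+O(\theta\mu^2)$ for $0<\theta\le1$. Both conclusions of Prop. 3 fail for this weight. They also fail for any other weight $b$ once $\beta>\|b-(e,0)\|$.

**Example 3.** Let $T\subset[1,2]$ be a Cantor set of positive measure, and let $g\ge0$ be a $C^\infty$ function that vanishes exactly on $T$. Let $F(x)=(x_2-g(x_1),1)$. Then $X^*=T\times\{0\}$. The matrix $H'$ is singular on $S$, and $S$ contains no arc, so $S_0$ is empty by Lemma 1. However, whenever $w_1/w_2\in T$, the path $\mathcal P((w,0))$ contains the straight ray

$$x=(w_1/w_2,\ \mu w_2),\qquad y=(\mu w_2,\ 1).$$

These weights $w$ form a set of positive measure.

## 5 Analysis of the path for affine mappings

For affine $F$, the bound (4) holds near every solution (see [20, Sec. 1]). Thus $S_0$ is the set of strictly complementary solutions. We now describe all branches of a generic path, with no assumption of boundedness or strict complementarity. The proof passes to leading terms, as is done for tropical central paths [1].

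**Proposition 4** *Let $F(x)=Mx+q$ with $M$ and $q$ arbitrary, and fix $r$. For almost every $w>0$ there is $\bar\mu>0$ such that the part of $\mathcal P((w,r))$ with $\mu<\bar\mu$ is a finite, possibly empty, union of graphs of functions $z(\mu)$ on $(0,\bar\mu)$. Each of these functions has the following properties.*

*(a) It is analytic in $\sqrt\mu$ at $0$, and so converges to a solution $z^*$.*

*(b) Each of its components is of exact order $1$, $\sqrt\mu$ or $\mu$.*

*(c) If $z^*$ is strictly complementary, it is analytic in $\mu$ at $0$. Otherwise $\|z(\mu)-z^*\|\asymp\sqrt\mu$.*

**Proof.** By Sard's theorem applied to $(x,\mu)\mapsto X(F(x)/\mu-r)$, the path is a semialgebraic set of dimension at most one for almost every $w$. For small $\mu$ it is then a finite union of graphs of continuous semialgebraic functions, and these have Puiseux expansions [5]. On each graph,

$$z_j(\mu)=\mu^{a_j}(\bar\zeta_j+o(1)),\qquad j=1,\dots,2n,$$

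with $a_j$ rational and $\bar\zeta_j>0$. The equations $x_iy_i=\mu w_i$ give

$$a_i+a_{n+i}=1,\qquad\Pi(\bar\zeta):=(\bar\zeta_i\bar\zeta_{n+i})_{i=1}^n=w.$$

For each rational vector $a$, we construct an affine space $\mathcal A_a$ that does not depend on $w$. The linear equations of the path are

$$[\,M,\ -I,\ q,\ -r\,]\,(z,1,\mu)=0.$$

Give the $2n+2$ columns the exponents $(a,0,1)$. Bring the matrix to row echelon form, with the columns ordered by nondecreasing exponent. Substitute $z_j=\mu^{a_j}\zeta_j$, and divide each row by the power of $\mu$ that belongs to its leading column. The result is an equivalent system

$$E_a(\mu)(\zeta,1,1)=0.$$

Each entry of $E_a(\mu)$ is a constant times a nonnegative power of $\mu$, and that power is a difference of two column exponents. The matrix $E_a(0)$ retains the leading entries, so it has rank $n$. Each of its rows involves columns of a single exponent. Let

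$$\mathcal A_a=\{\zeta:E_a(0)(\zeta,1,1)=0\}.$$

We claim that, if $\mathcal A_a$ is nonempty, the columns of $E_a(0)$ belonging to $\zeta$ have rank $n$. Take a combination of rows that vanishes on these columns, and split it by exponent. Each part is supported on at most one of the last two columns, because those columns have different exponents. Each part also annihilates a vector $(\zeta,1,1)$, so it is zero. Since $E_a(0)$ has rank $n$, the combination is trivial. This proves the claim, and so $\dim\mathcal A_a=n$.

There are countably many $a$. Hence almost every $w$ is a regular value of $\Pi|_{\mathcal A_a}$ for all of them. Fix such a $w$ and one of its branches. Then $\bar\zeta\in\mathcal A_a$, and $\Pi'(\bar\zeta)$ is injective on the directions of $\mathcal A_a$.

Suppose some exponent $\alpha$ of the branch is not in $\{0,\frac12,1\}$. Define

$$h_j=\begin{cases}\bar\zeta_j&\text{if }a_j=\alpha,\\ -\bar\zeta_j&\text{if }a_j=1-\alpha,\\ 0&\text{otherwise.}\end{cases}$$

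Rows of $E_a(0)$ with exponent $\alpha$ or $1-\alpha$ do not involve the last two columns. So $h$ is a nonzero direction of $\mathcal A_a$. But $a_i+a_{n+i}=1$ gives $\Pi'(\bar\zeta)h=0$, a contradiction. This proves (b).

It follows that $E_a(\mu)$ is polynomial in $\sqrt\mu$. The scaled branch $\zeta(\mu)$ tends to $\bar\zeta$ and solves

$$E_a(\mu)(\zeta,1,1)=0,\qquad\Pi(\zeta)=w.$$

The Jacobian of this system in $\zeta$ is nonsingular at $(\bar\zeta,0)$, so the analytic implicit function theorem gives (a).

The limit is strictly complementary exactly when no exponent equals $\frac12$. In that case $E_a(\mu)$ is polynomial in $\mu$, and the same theorem gives analyticity in $\mu$. In the other case, (a) and (b) give $\|z(\mu)-z^*\|\asymp\sqrt\mu$. ∎

The unit weight can again be exceptional, even for a $P_0$-matrix. For $F(x)=(x_2-x_3,\ 1,\ 1+x_3)$, the usual central path has $x_2=x_3(1+x_3)=\mu$. Hence $y_1=x_3^2$, and $x_1\asymp1/\mu$ is unbounded.

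## 6 Conclusion and Extensions

For an analytic mapping and almost every weight, the end of the path can be followed superlinearly by straight steps in arbitrarily narrow neighborhoods exactly when strict complementarity and the error bound hold there. Sufficiency needs only two continuous derivatives, and monotonicity serves to extend it from almost every weight to every weight.

Several questions remain. Our constants may deteriorate as $w$ approaches the exceptional set, and we have no estimate of their size for a random $w$. We have not weakened the smoothness assumption to the Lipschitz continuity of $F'$ used in [20]. Finally, Prop. 3 does not restrict curved steps. Prop. 4 suggests that the high-order methods of [19], which converge superlinearly on sufficient LCP without strict complementarity, may do so locally on arbitrary LCP with generic weights.
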